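# Continuity of the classical capacity of quantum channels: the factor 2 for the Bures distance and for the diamond norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known continuity bounds for the classical capacity $C$ have the main term $2\varepsilon\log d$, while the known examples give only $\varepsilon\log d$. We show that the need for the factor 2 depends on the metric.

For the Bures distance $\beta$ the factor can be lowered. Any two channels with input dimension $d$ satisfy $|C(\Phi)-C(\Psi)|\le(\frac95\log d+8)\,\beta(\Phi,\Psi)$.

For the diamond norm the factor is attained when $d$ is large and $\varepsilon\le 1/d$. In this range we construct channels with input and output dimension $d$ and with $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$ whose capacities differ by at least $2\varepsilon\log d+\varepsilon\log(1/\varepsilon)-O(\varepsilon\log\log d)$. This matches the known upper bound up to the last term.

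We do not determine the best factor for the Bures distance, or for the diamond norm at fixed $\varepsilon$.

*Keywords:* classical capacity, continuity bound, Bures distance, diamond norm, superadditivity, random unitary channel

## 1. Introduction

A physical channel is known only approximately, so it matters how fast its capacities can change. Leung and Smith [1] gave the first general estimates. For the classical capacity Shirokov proved the following two bounds, in which $g(x)=(1+x)\log(1+x)-x\log x$. The first uses the output dimension and the diamond norm [2, Proposition 30]:
$$
|C(\Phi)-C(\Psi)|\le 2\varepsilon\log d_B+g(\varepsilon),\qquad \varepsilon=\tfrac12\|\Phi-\Psi\|_\diamond. \tag{1}
$$
The second uses the input dimension and the Bures distance [3, Theorem 1]:
$$
|C(\Phi)-C(\Psi)|\le 2\varepsilon\log d_A+2\varepsilon\log2+g(\varepsilon),\qquad \varepsilon=\beta(\Phi,\Psi). \tag{2}
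$$
The same bounds hold for the quantum capacity, where they are tight. For the classical capacity the examples in [2, 3] reach only half of the main term.

Later work has refined the underlying estimates for the conditional entropy. The sharp trace-distance bound is obtained in [4] for equal marginals and in [5] in general. A Lipschitz bound in the angular distance is obtained in [6]. These estimates keep the factor 2, because the conditional entropy does vary at this rate. To our knowledge the factor in (1) and (2) has neither been lowered nor shown to be necessary.

The corresponding bounds for the Holevo capacity have the main term $\varepsilon\log d$ [2, 3]. So the question concerns the entanglement of *optimal* codewords, and an estimate valid for all input ensembles cannot answer it. Both results of this paper use optimality.

Our first result (Theorem 1) is the bound
$$
|C(\Phi)-C(\Psi)|\le\left(\tfrac95\log d_A+8\right)\beta(\Phi,\Psi) \tag{3}
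$$
for all channels with a finite-dimensional input. Hence the main term of (2) is not tight.

Our second result (Theorem 2) applies when $N=\min\{d,1/\varepsilon\}$ exceeds an absolute constant. It gives channels with $d_A=d_B=d$ and $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$ such that
$$
C(\Phi)-C(\Psi)\ge\varepsilon\log\frac{dN}{\varepsilon}-O(\varepsilon\log\log N). \tag{4}
$$
For $\varepsilon\le1/d$ this shows that (1) is tight up to $O(\varepsilon\log\log d)$. For fixed $\varepsilon$ and $d\to\infty$ it does not settle the coefficient of $\varepsilon\log d$.

The examples have superadditive Holevo capacity. This phenomenon is known [8, 9, 10], and our two-use gain comes from a maximally entangled input, as in [7, 8]. The new ingredient is an upper bound valid for all block lengths. It says that no code can keep the superadditive gain without paying the erasure cost of almost maximal entanglement.

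Section 2 collects notation and an estimate for accessible correlations. Sections 3 and 4 treat the variation of the output Holevo quantity along a path of Stinespring isometries. In Section 5 we construct and analyse a family of random unitary channels. Theorems 1 and 2 are proved in Sections 6 and 7.

## 2. Preliminaries

### 2.1. Basic notations and known results

Logarithms are natural. All systems are finite-dimensional, except for the output system in Theorem 1. We write $H(\rho)$ for the entropy, $h_2$ for the binary entropy and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

The relative entropy $H(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ is also used for positive operators of equal trace. It is homogeneous and jointly convex, hence jointly subadditive.

The Holevo capacity $C_\chi(\Phi)$ is the maximal output Holevo quantity. It is attained at a finite ensemble of pure states. The classical capacity is
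$$
C(\Phi)=\lim_n n^{-1}C_\chi(\Phi^{\otimes n})=\sup_n n^{-1}C_\chi(\Phi^{\otimes n}).
$$
A complementary channel to $\Phi$ is denoted by $\widehat\Phi$.

Besides (1), (2) and the standard entropy inequalities, we use the following results.

- **Bures distance** [13]. $\beta(\Phi,\Psi)$ equals the minimum of $\|V_\Phi-V_\Psi\|$ over Stinespring isometries with a common environment. It does not increase when both channels are followed by the same channel, and $\beta(\Phi,\Psi)^2\le\|\Phi-\Psi\|_\diamond$.
- **Alicki–Fannes–Winter bound** [14]. If $\frac12\|\rho-\sigma\|_1\le\epsilon\le1$, then $|H(A|R)_\rho-H(A|R)_\sigma|\le2\epsilon\log d_A+g(\epsilon)$.
- **Krein's theorem** [15]. A bounded symmetric operator defined on a subspace of a Hilbert space has a Hermitian extension to the whole space with the same norm.
- **Concentration** [16, Corollary 17]. Let $U_1,\dots,U_k$ be independent Haar unitaries of size $b$. Let $\phi(U_1,\dots,U_k)$ be 1-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics. Then $\Pr\{\phi\ge\mathbb E\phi+t\}\le e^{-bt^2/12}$.

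### 2.2. Correlations accessible by a measurement

Let $\dim\mathcal H_A=D$. By Carathéodory's theorem there is a finite ensemble $\{w_x,\varphi_x\}$ of pure states such that $\sum_xw_x\varphi_x^{\otimes3}$ equals the Haar average of $\varphi^{\otimes3}$. Fix the measurement $M_x=Dw_x\varphi_x$. For a state $\rho$ of $AR$ put
$$
J(\rho)=I(X\!:\!R),
$$
where $X$ is the outcome of this measurement on $A$.

The next lemma uses an operator-valued form of the third-moment estimator of [17]. A trace-norm estimate of a similar kind appears in [18].

**Lemma 1.** *Let $\rho$ be a state of $AR$, let $0\le P\le I_{AR}$, and put $m=\mathrm{Tr}(I_A\otimes\rho_R)P$. Then*
$$
\|\rho-\rho_A\otimes\rho_R\|_1\le11\sqrt{DJ(\rho)},\qquad \mathrm{Tr}\,\rho P\le2m+84J(\rho).
$$

*Proof.* Put $\bar P=D^{-1}\mathrm{Tr}_AP$ and $T=P-I\otimes\bar P$. Then
$$
\mathrm{Tr}_AT=0,\qquad \mathrm{Tr}_AT^2\le\mathrm{Tr}_AP,\qquad T^2\le2P+2I\otimes\bar P.
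$$
Define the observables $y_x=(D+1)\mathrm{Tr}_A(\varphi_xT)$ on $R$. The formulas for the second and third Haar moments give $\sum_xM_x\otimes y_x=T$ and
$$
\sum_xM_x\otimes y_x^2=\frac{D+1}{D+2}\Big(I\otimes\mathrm{Tr}_AT^2+T^2+\big((T^\Gamma)^2\big)^\Gamma\Big),
$$
where $\Gamma$ is the partial transposition on $A$. The map $Z\mapsto(\mathrm{Tr}Z)I-Z^{\top}$ is completely positive, and $\mathrm{Tr}_A(T^\Gamma)^2=\mathrm{Tr}_AT^2$. Hence the right-hand side is at most $T^2+2I\otimes\mathrm{Tr}_AT^2$.

Measure $\{M_x\}$ on $A$ and then $y_x$ on $R$. Let $\mu$ and $\nu$ be the distributions of the outcome $(x,y)$ in the states $\rho$ and $\rho_A\otimes\rho_R$. By the above,
$$
\mathbb E_\mu y^2\le2\,\mathrm{Tr}\,\rho P+4m,\qquad \mathbb E_\nu y^2\le3m.
$$
Data processing gives $\sum(\sqrt\mu-\sqrt\nu)^2\le H(\mu\|\nu)\le J(\rho)$. By the Cauchy–Schwarz inequality,
$$
|\mathrm{Tr}(\rho-\rho_A\otimes\rho_R)P|^2=|\mathbb E_\mu y-\mathbb E_\nu y|^2\le2J(\rho)(\mathbb E_\mu y^2+\mathbb E_\nu y^2)\le14J(\rho)(\mathrm{Tr}\,\rho P+m).
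$$
The first claim follows by maximizing over $P$, since $\mathrm{Tr}\,\rho P+m\le2D$.

For the second claim suppose that $\mathrm{Tr}\,\rho P>2m$. Since $\mathrm{Tr}(\rho_A\otimes\rho_R)P\le m$, the last display gives $\frac14(\mathrm{Tr}\,\rho P)^2\le21J(\rho)\,\mathrm{Tr}\,\rho P$. $\square$

## 3. Bures distance and variation of the output entropy

**Lemma 2.** *Let $\Phi\ne\Psi$ be channels from $A$ to $B$, and put $\vartheta=2\arcsin(\beta(\Phi,\Psi)/2)$. There are a Stinespring isometry $V$ of $\Phi$ and a Hermitian operator $G$ on $BE$ with $\|G\|\le1$ such that $e^{i\vartheta G}V$ is a Stinespring isometry of $\Psi$.*

*Proof.* Take isometries $V_\Phi,V_\Psi$ attaining $\beta(\Phi,\Psi)$. As $A$ and $B$ are finite-dimensional, $E$ may be taken finite-dimensional. Put $V_\pm=\frac12(V_\Psi\pm V_\Phi)$. Then $V_+^*V_-$ is anti-Hermitian and $V_+^*V_++V_-^*V_-=I$. Since $\|V_-\|=\sin(\vartheta/2)$, we have $\|V_-x\|\le\tan(\vartheta/2)\|V_+x\|$.

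So $V_+x\mapsto-iV_-x$ is a symmetric operator of norm at most $\tan(\vartheta/2)$. Let $S$ be its extension given by Krein's theorem. Then $(I-iS)V_+=V_\Phi$ and $(I+iS)V_+=V_\Psi$. Take $V=V_\Phi$ and $G=2\vartheta^{-1}\arctan S$. $\square$

The entropy of a marginal $\rho$ of a vector $\psi$ is a $C^1$ function of $\psi$. Indeed, it is a trace function of the Hermitian dilation of the coefficient matrix of $\psi$, and $x\mapsto-x^2\log x^2$ is $C^1$ on $\mathbb R$. Along a curve of unit vectors its derivative is $-2\,\mathrm{Re}\langle\dot\psi|\log\rho\,|\psi\rangle$, with the logarithm taken on the support.

Suppose that $G=G^*$ and $G^2=I$. For $z=(\cos t,\sin t)$ put
$$
V_z=e^{itG}V=z_0V+iz_1GV. \tag{5}
$$
Up to a dimension-free error, output entropies are quadratic forms in $z$. The variance estimate in the proof is the one used in [6].

**Lemma 3.** *Let $\rho$ be a state of $AR$ and $\rho_z=\mathrm{Tr}_EV_z\rho V_z^*$. There is a quadratic form $h$ on $\mathbb R^2$ such that, for $z=(\cos t,\sin t)$,*
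$$
0\le h(z)-H(\rho_z)\le\log2,\qquad \Big|\frac{d}{dt}\big(h(z)-H(\rho_z)\big)\Big|\le2.
$$

*Proof.* The operator $\rho_z$ is quadratic in $z$. So $\bar\rho=\frac12(\rho_z+\rho_{z^\perp})$ does not depend on the unit vector $z$, and $\rho_z\le2\bar\rho$. Put $h(z)=-\mathrm{Tr}\,\rho_z\log\bar\rho$. Then $h(z)-H(\rho_z)=H(\rho_z\|\bar\rho)\in[0,\log2]$.

Applying $V_z$ to a purification of $\rho$ gives a curve $\psi$ with $\|\dot\psi\|=1$. The derivative in question is $2\,\mathrm{Re}\langle\dot\psi|(\log\rho_z-\log\bar\rho)|\psi\rangle$. Expanding in the eigenbases of $\rho_z$ and $\bar\rho$ and using $\log^2x\le x+x^{-1}-2$, we get
$$
\|(\log\rho_z-\log\bar\rho)\psi\|^2\le\mathrm{Tr}\,\rho_z^2\bar\rho^{-1}+1-2\le1.\qquad\square
$$

## 4. Variation of the output Holevo quantity for $n$ copies of a channel

**Proposition 1.** *Let $\Theta_t$ be the channel with Stinespring isometry $e^{itG}V$, where $G=G^*$ and $\|G\|\le1$, and let $d$ be its input dimension. Let $\mathcal I(t)$ be the output Holevo quantity of $\Theta_t^{\otimes n}$ for a fixed finite ensemble of pure states. If $\mathcal I(0)\ge nC_\chi(\Theta_0)$, then*
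$$
|\mathcal I'(0)|\le n\,(1.775\log d+7.6).
$$

*Proof.* The derivative is linear in $G$, and a Hermitian contraction is a convex combination of Hermitian unitaries. So we may assume that $G^2=I$. Since $G$ may be replaced by $-G$, it suffices to bound $\mathcal I'(0)$ from above.

Let $X$ be the label of the ensemble. Fix $j$, apply $V$ to all inputs except $A_j$, and let $Y$ denote the outputs $B_i$ with $i\ne j$. Apply the isometry (5) to $A_j$ and put
$$
f_j(z)=I(X\!:\!B_j|Y),\qquad a_j=I(X\!:\!A_j|Y),\qquad e=(1,0).
$$
Then $\mathcal I'(0)$ is the sum over $j$ of the $t$-derivatives of $f_j$ at $z=e$.

Let $\chi_j(z)$ and $\widehat\chi_j(z)$ be the Holevo quantities on $B_j$ and $E_j$ obtained by applying $V_z$ to the spectral ensemble of the average state $\rho_{A_j}$. We have
$$
0\le f_j(z)\le a_j,\qquad 0\le\chi_j(z)\le\log d,\qquad f_j(z)\le\log d+\chi_j(z). \tag{6}
$$
To check the last inequality, let $R$ purify $\rho_{A_j}$. Then
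$$
f_j(z)\le I(XY\!:\!B_j)\le I(R\!:\!B_j)=H(\rho_{A_j})+\chi_j(z)-\widehat\chi_j(z).
$$

*Step 1: a consequence of the hypothesis.* At $z=e$ we have
$$
a_j-f_j(e)=I(X\!:\!E_j|B^n)=H(E_j|B^n)-H(E_j|B^nX).
$$
By strong subadditivity,
$$
\sum_jH(E_j|B^n)\le\sum_j\big[H(B_jE_j|B_{<j})-H(B_j|B_{<j})\big]\le n\log d-H(B^n).
$$
Given $X$, the state of $B^nE^n$ is pure. Hence
$$
-\sum_jH(E_j|B^nX)=\sum_jH(E_j|E_{\ne j}X)\le H(E^n|X)=H(B^n|X).
$$
Thus $\sum_j(a_j-f_j(e))\le n\log d-\mathcal I(0)$. By the hypothesis, $\mathcal I(0)\ge\sum_j\chi_j(e)$. Therefore
$$
\sum_j\big(a_j-f_j(e)+\chi_j(e)-\log d\big)\le0. \tag{7}
$$

*Step 2: one position.* We omit the index $j$ and write $\ell=\log2$. Up to an additive constant, each of $f$ and $\chi$ is a difference of two entropies of the type considered in Lemma 3. So there are quadratic forms $F$ and $Q$ with $|F-f|\le\ell$ and $|Q-\chi|\le\ell$ on the unit circle. Moreover, the derivative of $f$ at $e$ is at most $2F_{01}+4$. Here forms are identified with symmetric matrices.

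Put $v=(0.8,\,0.3)$, $\lambda=0.8125$ and
$$
N_1=\begin{pmatrix}0.1725&0.76\\0.76&-0.09\end{pmatrix},\qquad N_2=\begin{pmatrix}-0.1725&0.24\\0.24&0.09\end{pmatrix}.
$$
Then
$$
2F_{01}=\mathrm{Tr}\,N_1F+F(v)-\lambda F(e),\qquad Q(v)=\mathrm{Tr}\,N_2Q+\lambda Q(e).
$$
The eigenvalues of $N_1$ are $\lambda$ and $-0.73$. The eigenvalues of $N_2$ lie in $(0,\,0.2325)$ and $(-0.315,\,0)$. Also $|v|^2=0.73$. So (6) gives
$$
\begin{aligned}
\mathrm{Tr}\,N_1F&\le\lambda(a+\ell)+0.73\,\ell,\\
F(v)&\le Q(v)+0.73\,(\log d+2\ell),\\
\mathrm{Tr}\,N_2Q&\le0.2325\,(\log d+\ell)+0.315\,\ell.
\end{aligned}
$$
Together with $Q(e)-F(e)\le\chi(e)-f(e)+2\ell$, this yields
$$
2F_{01}\le\lambda\big(a-f(e)+\chi(e)-\log d\big)+1.775\log d+5.175\,\ell.
$$
Sum over $j$, and use (7) and $5.175\,\ell+4<7.6$. $\square$

## 5. A family of random unitary channels

In this section $p$ is a sufficiently large prime, and the constants in $O(\cdot)$ are absolute. We put
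$$
l=\lceil\log p\rceil,\quad a=l^{27},\quad b=l^{54},\quad k=ap,\quad D=bp,\quad r=\lfloor p\,l^{-88}\rfloor,\quad q=\frac{l^{-27}}{D}, \tag{8}
$$
and $\mathcal H_A=\mathbb C^p\otimes\mathbb C^b$. The exponents are not optimized.

### 5.1. Construction

Let $\mathsf X$ and $\mathsf Z$ be the shift and clock operators on $\mathbb C^p$, and put $W_x=\mathsf X^x\mathsf Z^{x^2}$ for $x\in\mathbb F_p$. The sums $x+x'$ and $x^2+x'^2$ determine the unordered pair $\{x,x'\}$. Hence
$$
\mathrm{Tr}\,W_x^*W_yW_{x'}^*W_{y'}=0\quad\text{unless }\{x,x'\}=\{y,y'\}. \tag{9}
$$
In particular, the operators $W_x^*W_y$ with $x\ne y$ are mutually orthogonal. The transposes have the same properties, since $W_x^\top$ is proportional to $W_{-x}$.

Part A of the next lemma is the usual fourth-moment argument for Sidon sets [19]. Part B is a net argument in the manner of [20].

**Lemma 4.** *There are unitaries $L_1,\dots,L_k$, each of the form $W_x\otimes U$, such that both families $\{L_i\}$ and $\{L_i^\top\}$ have the following properties.*

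A) *If $T=\sum_ic_iL_i$ and $\Pi$ is a projector of rank $r$, then $\|T\Pi\|_2^2$ and $\|\Pi T\|_2^2$ are at most $2kl^{-17}\sum_i|c_i|^2$.*

B) *For every state $\varrho$ of $A$, the $k\times k$ matrix $\mathcal G(\varrho)=[\mathrm{Tr}\,L_i\varrho L_j^*]$ satisfies $\|\mathcal G(\varrho)-I\|_1\le6kl^{-13}$.*

*Proof.* Let $L_i=W_{x(i)}\otimes U_i$, where each value of $x(i)$ occurs $a$ times and the $U_i$ are independent Haar unitaries. We show that A always holds and that B holds with probability tending to 1. The same argument applies to the transposed family.

A) Write $T=\sum_xW_x\otimes T_x$. Then $\sum_x\|T_x\|^2\le a\sum_i|c_i|^2$. By (9),
$$
\mathrm{Tr}(T^*T)^2\le2D\Big(\sum_x\|T_x\|^2\Big)^2.
$$
Both quantities in question are at most $\sqrt r\,\|T^*T\|_2\le a\sqrt{2rD}\sum_i|c_i|^2$. Now use (8).

B) Put $u=l^{-13}$. For a unit vector $\varphi$ let $M$ be the $D\times k$ matrix with columns $L_i\varphi$, and put $\phi=\|\,|M|-I\|_2$. The vector of singular values is 1-Lipschitz in the Hilbert–Schmidt norm. So $\phi$ is 1-Lipschitz in $(U_i)$ and $\sqrt k$-Lipschitz in $\varphi$.

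Let $Z_{xy}=\mathrm{Tr}_{\mathbb C^p}[(W_x^*W_y\otimes I)|\varphi\rangle\langle\varphi|]$. For $i\ne j$,
$$
\mathbb E|\langle L_i\varphi|L_j\varphi\rangle|^2=b^{-1}\|Z_{x(i)x(j)}\|_2^2.
$$
We have $\|Z_{xx}\|_2\le1$, and Bessel's inequality gives $\sum_{x\ne y}\|Z_{xy}\|_2^2\le p$. Hence
$$
\mathbb E\phi^2\le\mathbb E\|M^*M-I\|_2^2\le2a^2p/b\le u^2k.
$$
By concentration, $\Pr\{\phi\ge2u\sqrt k\}\le e^{-bu^2k/12}=e^{-Dl/12}$.

The unit sphere has a $u$-net with at most $(3/u)^{2D}=e^{O(D\log l)}$ points. So with probability tending to 1 we have $\phi\le3u\sqrt k$ for all $\varphi$. In this case
$$
\|M^*M-I\|_1\le\phi\cdot\|\,|M|+I\|_2\le6uk.
$$
This is B for pure states. The general case follows by convexity. $\square$

Fix such unitaries. Put $L_0=I$, $\pi_0=1-q$, and $\pi_i=q/k$ for $i\ge1$. Define
$$
\Lambda_+(\rho)=\sum_{i=0}^k\pi_iL_i\rho L_i^*,\qquad \widehat\Lambda_+(\rho)=\sum_{i,j=0}^k\sqrt{\pi_i\pi_j}\,\mathrm{Tr}(L_i\rho L_j^*)\,|i\rangle\langle j|_E.
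$$
Define $\Lambda_-$ and $\widehat\Lambda_-$ in the same way with $L_i^\top$ in place of $L_i$. Let $\sigma=\mathrm{diag}(\pi_i)$, so that $H(\sigma)=O(ql)$.

For a positive operator $\rho$ on $AR$ put
$$
\Delta_\pm(\rho)=H\big(\widehat\Lambda_\pm\otimes\mathrm{Id}_R(\rho)\,\big\|\,\sigma\otimes\rho_R\big),\qquad \Delta=\tfrac12(\Delta_++\Delta_-).
$$
The diagonal blocks of $\widehat\Lambda_\pm\otimes\mathrm{Id}_R(\rho)$ are $\pi_i\rho_R$. So for a state $\rho$,
$$
0\le\Delta_\pm(\rho)=H(\sigma)-H(E|R)\le2H(\sigma). \tag{10}
$$

### 5.2. Basic lemma

Removing an $r$-dimensional subspace from the input changes $\Delta$ little, unless a measurement of $A$ reveals much about $R$.

**Lemma 5.** *Let $\rho$ be a state of $AR$ with $J(\rho)\le ql$. Let $\Pi$ be a projector of rank $r$ on $A$, $\bar\Pi=I-\Pi$ and $\rho'=\bar\Pi\rho\bar\Pi$. Then*
$$
\Delta(\rho)-\Delta(\rho')\le O\big(l^{-1}\Delta(\rho)+l^3J(\rho)+ql^{-12}\big).
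$$

*Proof.* It suffices to treat $\Delta_+$, which we denote by $\Delta$ in this proof. We may assume that $\rho_R>0$. Write $J=J(\rho)$, and $\langle Z\rangle=\mathrm{Tr}\,\rho_RZ$ for operators on $R$. For an operator $Z$ on $ER$ write $Z_{ij}=\langle i|Z|j\rangle$.

*Step 1: linearization.* Put
$$
\omega=\widehat\Lambda_+\otimes\mathrm{Id}_R(\rho),\quad \tau=\sigma\otimes\rho_R,\quad \xi=(1-l^{-1})\omega+l^{-1}\tau,\quad Y=\log\xi-\log\tau.
$$
The pinching inequality gives $l^{-1}\tau\le\xi\le(k+1)\tau$. Since the logarithm is operator monotone, $\|Y\|\le2l$. By convexity,
$$
\mathrm{Tr}\,\omega Y=\Delta(\rho)-H(\omega\|\xi)\ge(1-l^{-1})\Delta(\rho).
$$
Define $\omega'$ and $\tau'$ from $\rho'$ in the same way as $\omega$ and $\tau$. Then $\tau'\le\tau$, so $\tilde\omega=\omega'+\tau-\tau'$ is a state. By joint subadditivity,
$$
\mathrm{Tr}\,\tilde\omega Y\le H(\tilde\omega\|\tau)\le H(\omega'\|\tau')=\Delta(\rho').
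$$

Introduce the isometries $V_0=I\otimes|0\rangle$ and $V_1=k^{-1/2}\sum_{i\ge1}L_i\otimes|i\rangle$ from $A$ to $AE$. Define operators on $AR$ by
$$
T_0=V_1^*YV_0=k^{-1/2}\sum_{i\ge1}L_i^*\otimes Y_{i0},\qquad \mathcal R(Z)=V_1^*ZV_1-I\otimes k^{-1}\sum_{i\ge1}Z_{ii}.
$$
Then $\mathrm{Tr}(\omega-\tau)Y=2\sqrt{q(1-q)}\,\mathrm{Re}\,\mathrm{Tr}\,\rho T_0+q\,\mathrm{Tr}\,\rho\,\mathcal R(Y)$, and the same holds with primes. Therefore
$$
\Delta(\rho)-\Delta(\rho')\le l^{-1}\Delta(\rho)+2\sqrt q\,|\mathrm{Tr}(\rho-\rho')T_0|+q\,|\mathrm{Tr}(\rho-\rho')\mathcal R(Y)|. \tag{11}
$$

*Step 2: the last term in (11).* For every projector $P$ on $A$ and every operator $Z$ on $ER$,
$$
|\mathrm{Tr}\,P\rho P\,\mathcal R(Z)|\le28\,l^{-13}\|Z\|. \tag{12}
$$
Indeed, for a state $\varrho$ of $A$ we have $\mathrm{Tr}(\varrho\otimes\rho_R)\mathcal R(Z)=k^{-1}\mathrm{Tr}(\mathcal G(\varrho)-I)\bar Z$. Here $\bar Z=[\langle Z_{ij}\rangle]_{i,j\ge1}$ has norm at most $\|Z\|$. So Lemma 4B gives the bound $6l^{-13}\|Z\|$ when $\rho$ is replaced by $\rho_A\otimes\rho_R$. By Lemma 1 and (8),
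$$
\|\rho-\rho_A\otimes\rho_R\|_1\le11\,l^{-13}. \tag{13}
$$
Since $\|\mathcal R(Z)\|\le2\|Z\|$, we obtain (12). Thus the last term in (11) is $O(ql^{-12})$.

*Step 3: the second moment of $Y$.* Put $\mathcal V=\mathrm{Tr}\,\tau Y^2$. Keeping only some of its nonnegative terms gives
$$
(1-q)\sum_{i\ge1}\langle Y_{0i}Y_{i0}\rangle+\frac qk\sum_{i\ge1}\langle Y_{i0}Y_{0i}\rangle\le\mathcal V. \tag{14}
$$
Let $(\lambda_s,e_s)$ and $(\mu_t,e'_t)$ be the eigenpairs of $\xi$ and $\tau$. Let the random variable $z$ take the value $\log(\lambda_s/\mu_t)$ with probability $\mu_t|\langle e_s|e'_t\rangle|^2$. Then
$$
\mathbb Ez^2=\mathcal V,\qquad \mathbb E(ze^z-e^z+1)=H(\xi\|\tau)\le\Delta(\rho),\qquad \mathbb Ee^{-z}=\mathrm{Tr}\,\tau^2\xi^{-1}\le l.
$$
We have $ze^z-e^z+1=\int_0^zse^s\,ds$. This is at least $z^2/6$ for $z\ge-1$ and at least $1/6$ for $z\le-1$. So $z^2\le24l^2(ze^z-e^z+1)$ for $z\ge-2l$. For $z<-2l$ we have $z^2\le4l^2e^{-2l}e^{-z}$. Hence
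$$
\mathcal V\le24l^2\Delta(\rho)+4l^3p^{-2}\le24l^2\Delta(\rho)+ql^{-11}. \tag{15}
$$

*Step 4: the middle term in (11).* We have $\mathrm{Tr}(\rho-\rho')T_0=\mathrm{Tr}\,\rho T$, where $T=\Pi T_0+\bar\Pi T_0\Pi$. Note that
$$
TT^*\le2\Pi T_0T_0^*\Pi+2\bar\Pi T_0T_0^*\bar\Pi,\qquad T_0T_0^*=V_1^*\,Y|0\rangle\langle0|Y\,V_1.
$$
So (12) with $Z=Y|0\rangle\langle0|Y$, together with (14), gives
$$
\mathrm{Tr}\,\rho\,TT^*=O(\mathcal V/q+l^{-11}). \tag{16}
$$

Next, $T=k^{-1/2}\sum_{i\ge1}x_i\otimes Y_{i0}$ with $x_i=\Pi L_i^*+\bar\Pi L_i^*\Pi$. By Lemma 4A the matrix $[\mathrm{Tr}\,x_i^*x_j]$ has norm at most $4kl^{-17}$. So (14) gives
$$
\mathrm{Tr}(I\otimes\rho_R)\,T^*T\le8l^{-17}\mathcal V.
$$
Put $\delta=l^{-11}$ and $P=T^*T(T^*T+\delta)^{-1}$. Then $0\le P\le I$ and $P\le T^*T/\delta$. By Lemma 1,
$$
\mathrm{Tr}\,\rho P=O(J+l^{-6}\mathcal V). \tag{17}
$$

Write $T=(TT^*+\delta)^{1/2}\cdot T(T^*T+\delta)^{-1/2}$. The Cauchy–Schwarz inequality gives $|\mathrm{Tr}\,\rho T|^2\le\mathrm{Tr}\,\rho(TT^*+\delta)\cdot\mathrm{Tr}\,\rho P$. By (16) and (17),
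$$
\sqrt q\,|\mathrm{Tr}\,\rho T|=O\Big(\sqrt{(\mathcal V+ql^{-11})(J+l^{-6}\mathcal V)}\Big)=O\big(l^{-3}(\mathcal V+ql^{-11})+l^3J\big).
$$
By (15) this is $O(l^{-1}\Delta(\rho)+l^3J+ql^{-14})$. Substituting into (11) completes the proof. $\square$

### 5.3. Entropy of the environment for $n$ uses

A *use of type* $(\theta,\varepsilon)$ draws a label $f\in\{0,+,-,\mathrm e\}$ with probabilities $1-\theta-\varepsilon$, $\theta/2$, $\theta/2$, $\varepsilon$. The environment receives the label and

- nothing else, if $f=0$;
- the output of $\widehat\Lambda_\pm$, if $f=\pm$;
- the whole input, if $f=\mathrm e$.

For a joint input state $\rho$ of independent uses of types $(\theta_j,\varepsilon_j)$ put
$$
S(\rho)=\sum_j\theta_jH(\sigma)-H(\text{environment}\,|\,\text{labels}).
$$
The labels do not depend on $\rho$, so $S$ is convex.

Single out a use of type $(\theta,\varepsilon)$ with input $A$. Let $R$ be the environment of the other uses, including their labels, and let $S_0$ be the value of $S$ for those uses. By (10),
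$$
S=S_0+\theta\,\Delta(\rho_{AR})-\varepsilon H(A|R). \tag{18}
$$

Let $\gamma(\theta)$ be the supremum of $S/n$ over all $n$ and all input states of $n$ uses of type $(\theta,0)$. By (10) and (18), $\gamma$ is continuous and $\gamma(\theta)\le2\theta H(\sigma)$. We also have
$$
\gamma(\theta)\ge\theta^2q/4. \tag{19}
$$
To prove this, feed two uses with the standard maximally entangled vector $\Omega$. For given labels, the entropy of the environment equals that of the output. The output is a mixture of pure states, whose weights have entropy $H(\sigma)$ times the number of nonzero labels.

Suppose that the labels have opposite signs, which has probability $\theta^2/2$. Since $(L\otimes I)\Omega=(I\otimes L^\top)\Omega$, the components $(i,0)$ and $(0,i)$ of the mixture coincide. Merging them lowers the entropy of the weights by $2q(1-q)\log2$. So $S\ge\theta^2q(1-q)\log2$, which implies (19).

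We do not know $\gamma(\theta)$. The next proposition nevertheless shows that erasures lower it by almost $\varepsilon\log D$. As in [11, 12], the proof compares a given input with the inputs obtained by measuring one system.

**Proposition 2.** *There are an absolute constant $K_0$ and a number $\theta\in[l^{-10},l^{-4}]$ with the following property. If $0\le\varepsilon\le ql^{-22}$, then for every $n$ and every input state of $n$ uses of type $(\theta,\varepsilon)$,*
$$
S\le n\big(\gamma(\theta)-\varepsilon\log r+K_0\varepsilon\big).
$$

*Proof.* Let $\theta$ maximize $\gamma(\theta)/\theta^3$ on $[l^{-10},1]$, and write $\gamma=\gamma(\theta)$. Comparing with the left endpoint and using (19), we get $2H(\sigma)/\theta^2\ge ql^{10}/4$. So $\theta^2=O(l^{-9})$, and $\theta\le l^{-4}$.

Suppose that a state $\rho$ of $AR$ satisfies
$$
J(\rho)\le\theta\Delta(\rho)+\varepsilon\log D. \tag{20}
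$$
Then $J(\rho)\le ql$ by (10). So, in the notation of Lemma 5, there is an absolute constant $c$ such that
$$
\Delta(\rho')\ge(1-c/l)\Delta(\rho)-cql^{-12}. \tag{21}
$$
By (13) and the Alicki–Fannes–Winter bound, we also have $H(A|R)\ge H(\rho_A)-1$.

Put
$$
\kappa=\frac{\varepsilon\log r}{\gamma},\qquad \theta'=\frac{\theta}{1-c\kappa/l},\qquad \gamma'=(\theta'/\theta)^3\gamma,\qquad v=\gamma-\varepsilon\log r+K_0\varepsilon.
$$
By (19), $\kappa\le4/l\le1$. So $v\ge0$ and $\theta\le\theta'\le2\theta$. The choice of $\theta$ gives $\gamma(\theta')\le\gamma'$. Since $\log r\le l$, we also have
$$
\gamma\le\gamma'\le\gamma+O(\varepsilon),\qquad \kappa\theta'ql^{-12}\le8\varepsilon l^{-11}/\theta=O(\varepsilon). \tag{22}
$$

We prove by induction on $n$ that $S\le nv+n'\gamma'$ for $n$ uses of type $(\theta,\varepsilon)$ together with any number $n'$ of uses of type $(\theta',0)$. For $n=0$ this follows from $\gamma(\theta')\le\gamma'$.

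Let $n\ge1$ and put $U=(n-1)v+n'\gamma'$. Single out a use of type $(\theta,\varepsilon)$ as in (18), and write $\rho=\rho_{AR}$. Measure $A$ as in Section 2.2 and discard it. The average of $S_0$ over the conditional states is $S_0+J(\rho)$. So the induction hypothesis gives
$$
S_0+J(\rho)\le U.
$$
If (20) fails, then (18) gives $S\le S_0+J(\rho)\le U+v$, as required.

Assume now that (20) holds. Let $\Pi$ project onto eigenvectors of $\rho_A$ with the $r$ largest eigenvalues, and put $w=\mathrm{Tr}\,\Pi\rho_A$. The remaining eigenvalues are at most $1/r$, so
$$
H(A|R)\ge(1-w)\log r-1. \tag{23}
$$
We apply the induction hypothesis in two more ways. First, feed $A$ to a use of type $(\theta',0)$. This gives
$$
S_0+\theta'\Delta(\rho)\le U+\gamma'.
$$
Second, measure $\{\Pi,\bar\Pi\}$ on $A$. On the first outcome discard $A$, and on the second feed it to a use of type $(\theta',0)$. Averaging over the outcomes and using the convexity of $S_0$, we get
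$$
S_0+\theta'\Delta(\rho')\le U+(1-w)\gamma'.
$$
Add these two inequalities with weights $1-\kappa$ and $\kappa$. By (21) and the definition of $\theta'$,
$$
S_0+\theta\Delta(\rho)\le U+\gamma'-\kappa w\gamma'+c\kappa\theta'ql^{-12}.
$$
By (22), the right-hand side is at most $U+\gamma-w\varepsilon\log r+O(\varepsilon)$. With (18) and (23) this gives
$$
S\le U+\gamma-\varepsilon\log r+O(\varepsilon).
$$
The implied constant does not depend on $n$, $n'$ or $K_0$. Taking it as $K_0$ completes the induction. $\square$

## 6. Continuity bound for the classical capacity with respect to the Bures distance

**Theorem 1.** *Let $\Phi$ and $\Psi$ be channels from a system $A$ of finite dimension $d_A$ to any system $B$. Then*
$$
|C(\Phi)-C(\Psi)|\le\left(\tfrac95\log d_A+8\right)\beta(\Phi,\Psi).
$$

*Proof.* First let $B$ be finite-dimensional, and write $\beta=\beta(\Phi,\Psi)$. Since $0\le C\le\log d_A$, we may assume that $0<\beta\le5/9$. Then $\vartheta=2\arcsin(\beta/2)\le1.014\,\beta$.

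Take $V$ and $G$ from Lemma 2, and let $\Theta_t$ be the channel with isometry $e^{itG}V$. The function $u(t)=n^{-1}C_\chi(\Theta_t^{\otimes n})$ is continuous. For each $t$, an optimal pure-state ensemble for $\Theta_t^{\otimes n}$ satisfies the hypothesis of Proposition 1, with $e^{itG}V$ in place of $V$. Using this ensemble at nearby points, we obtain
$$
\liminf_{s\to0^+}\frac{u(t+s)-u(t)}{s}\ge-(1.775\log d_A+7.6).
$$
Hence
$$
u(0)-u(\vartheta)\le1.014\,(1.775\log d_A+7.6)\,\beta\le\left(\tfrac95\log d_A+8\right)\beta.
$$
Now let $n\to\infty$, and then exchange $\Phi$ and $\Psi$.

If $B$ is infinite-dimensional, compose both channels with finite-dimensional truncation channels converging pointwise to the identity. This does not increase $\beta$. As $d_A<\infty$, the truncated channels converge to $\Phi$ and $\Psi$ in the diamond norm. Their capacities converge by (2). $\square$

**Remark 1.** The bound of Theorem 1 is smaller than (2) whenever $\frac15\log d_A+\log(1/\beta)\ge6$. The erasure channels considered in [3] show that the coefficient of $\beta\log d_A$ cannot be less than 1. So the best coefficient lies in $[1,\frac95]$, whereas for the quantum capacity it equals 2 [3]. We do not claim that $\frac95$ is optimal.

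## 7. Tightness of the diamond-norm bound for $\varepsilon\le1/d$

**Theorem 2.** *There are absolute constants $N_0$ and $K$ with the following property. Let $d\in\mathbb N$ and $\varepsilon>0$ satisfy $N=\min\{d,1/\varepsilon\}\ge N_0$. Then there are channels $\Phi$ and $\Psi$ with input and output dimension $d$ such that $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$ and*
$$
C(\Phi)-C(\Psi)\ge\varepsilon\log\frac{dN}{\varepsilon}-K\varepsilon\log\log N.
$$

*Proof.* By Bertrand's postulate there is a prime $p$ between $\frac12N/\log^{163}N$ and $N/\log^{163}N$. Use the parameters (8) and the number $\theta$ from Proposition 2. For large $N$ we have $\varepsilon\le ql^{-22}$ and $m=\lfloor d/(Db^2)\rfloor\ge2$.

*The channels.* We define a channel $\Xi_\varepsilon$ from $\mathbb C^D\otimes\mathbb C^{b^2}\otimes\mathbb C^m$ to $\mathbb C^D\otimes\mathbb C^3\otimes\mathbb C^m$. It measures the last two input registers in the standard bases, with results $s$ and $y$. It then draws a label $f$ as in a use of type $(\theta,\varepsilon)$.

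- If $f=0$ or $f=\pm$, it applies $\mathrm{Id}$ or $\Lambda_\pm$, respectively, to $\mathbb C^D$. Next it conjugates the factor $\mathbb C^b$ by the $s$-th Weyl operator, as in Shor's covariant extension [21]. It outputs the result together with $f$ and $y$.
- If $f=\mathrm e$, it outputs $I/D$, the label $0$, and a uniformly random symbol different from $y$.

Put $\Phi=\Xi_0$ and $\Psi=\Xi_\varepsilon$. Then $\Psi-\Phi$ is $\varepsilon$ times a difference of two channels, so $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$.

Both dimensions are at most $d$. To make them equal to $d$, embed the output space in $\mathbb C^d$, and precede both channels by a channel on $\mathbb C^d$ that retracts onto the input space. This changes neither the capacities nor the distance.

For both channels the output label has distribution $(1-\theta,\theta/2,\theta/2)$. Denote its entropy by $H_0$.

*Lower bound for $C(\Phi)$.* Let $\psi$ be a pure state on $(\mathbb C^D)^{\otimes n}$. Form an ensemble by applying independent uniformly random Weyl operators to the $n$ factors $\mathbb C^p$, and by choosing all $s_j$ and $y_j$ uniformly.

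Conjugation by these Weyl operators commutes with $\Lambda_\pm$. So all outputs have the same entropy, equal to $nH_0+n\theta H(\sigma)-S(\psi)$, with $S$ computed for type $(\theta,0)$. The average output has entropy $n(H_0+\log Dm)$. Since $S$ is convex, pure states suffice in the definition of $\gamma$. Hence
$$
C(\Phi)\ge\log Dm-\theta H(\sigma)+\gamma(\theta). \tag{24}
$$

*Upper bound for $C(\Psi)$.* Every output of $\Psi^{\otimes n}$ has entropy at most $n(H_0+\log Dm)$. By concavity, the least output entropy is attained at an input with definite $s_j$ and $y_j$ and a pure state $\psi$ on $(\mathbb C^D)^{\otimes n}$.

For such an input, different sequences $(f_j)$ give orthogonal outputs, because $f_j=\mathrm e$ exactly when $y_j$ is changed. So the output entropy is
$$
n\big[H(f)+\varepsilon\log((m-1)D)+\theta H(\sigma)\big]-S(\psi),
$$
with $S$ now computed for type $(\theta,\varepsilon)$. Moreover,
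$$
H(f)=H_0+(1-\theta)\,h_2\Big(\frac{\varepsilon}{1-\theta}\Big)\ge H_0+\varepsilon\log\frac{1-\theta}{\varepsilon}.
$$
By Proposition 2,
$$
C(\Psi)\le\log Dm-\theta H(\sigma)+\gamma(\theta)-\varepsilon\log\frac{(1-\theta)(m-1)Dr}{\varepsilon}+K_0\varepsilon. \tag{25}
$$

Subtract (25) from (24). The unknown quantity $\gamma(\theta)$ cancels. It remains to note that $(m-1)D\ge d/(3b^2)$, and that $b$ and $N/r$ are bounded by fixed powers of $\log N$. $\square$

Let $\Omega(d,\varepsilon)$ be the supremum of $|C(\Phi)-C(\Psi)|$ over channels with input and output dimension $d$ and with $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$. Since $g(\varepsilon)\le\varepsilon\log(1/\varepsilon)+2\varepsilon$ for $\varepsilon\le1$, Theorem 2 and (1) give the following.

**Corollary 1.** *If $d\ge N_0$ and $0<\varepsilon\le1/d$, then*
$$
2\varepsilon\log d+g(\varepsilon)-O(\varepsilon\log\log d)\le\Omega(d,\varepsilon)\le2\varepsilon\log d+g(\varepsilon).
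$$
*In particular, the coefficient 2 in (1) cannot be replaced by a smaller constant while the term $g(\varepsilon)$ is kept. This remains true if $d_B$ is replaced by $\max\{d_A,d_B\}$ and a term $O(\varepsilon)$ is added.*

**Remark 2.** Taking $\varepsilon=1/d$ shows that a bound $\Omega(d,\varepsilon)\le c\,\varepsilon\log d+c'g(\varepsilon)$ valid for all $d$ and $\varepsilon$ must have $c+c'\ge3$. We have not excluded such a bound with $c<2$ and a larger $c'$. The restriction on $\varepsilon$ comes from the factor $D$ in Lemma 1, which enters the estimate (23).
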